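\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage{framed}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\sumin}{\sum_{i=1}^n}
\newcommand{\sumtt}{\sum_{t=1}^T}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tf}{\tilde{f}}
\newcommand{\ta}{\tilde{a}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tS}{\tilde{S}}

\title{A Short Regret Analysis for Online Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
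Importance sampling can lower the variance of a stochastic optimizer, but a good sampling distribution has to be learned while the optimizer runs. Borsos, Krause and Levy showed that their Variance Reducer Bandit does this on $n$ datapoints with expected regret $\tO(n^{1/3}T^{2/3})$ after $T$ rounds, even against a non-oblivious adversary. We give a short, self-contained proof of their theorem, with the same algorithm, parameters and assumptions. It rests on two telescoping sums, one for the cost and one for the estimation error, and uses no concentration inequality. One further calculation removes the logarithmic factor from the bound.
\end{abstract}

\section{Introduction}

Many learning problems come down to minimizing an empirical risk over datapoints $x_1,\dots,x_n$,
\[
\min_{w\in\mathcal{W}}\ \frac1n\sumin \ell(x_i,w).
\]
When $n$ is large, solvers such as stochastic gradient descent inspect one random point per step, and their progress depends on the variance of the resulting estimate. Sampling the points non-uniformly and reweighting them can reduce this variance \citep{needell2014,zhao2015}.

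\citet{namkoong2017} and \citet{salehi2017} treat the choice of the sampling distribution as a bandit problem. In this model, \citet{borsos2018} introduced the Variance Reducer Bandit (VRB), which combines Follow-the-Regularized-Leader (FTRL) with uniform exploration. Their main result, Theorem~8, bounds its expected regret by $\tO(n^{1/3}T^{2/3})$. The comparator ranges over the whole simplex, and the losses may depend on earlier samples, as they do inside any solver.

Their proof has two substantial parts. The full information part splits the regret along a restricted simplex, solves a constrained problem there, and bounds the stability of FTRL by a dyadic summation. The bandit part applies the inequality of \citet{freedman1975} to every point and every round. The variance in that inequality depends on the sampling probabilities, which in turn depend on the errors being bounded. This loop is closed by a quadratic inequality, and a case analysis finishes the argument.

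Later work has varied the model or the algorithm. \citet{borsos2019} learn mixtures of given distributions with regret $\tO(T^{4/5})$, again through Freedman's inequality. \citet{elhanchi2020} give a concise proof of $\mathcal{O}(T^{2/3})$ dynamic regret for another sampler, but they need smooth objectives and decreasing step sizes, so arbitrary losses are not covered. In federated learning, \citet{zhao2021} sample clients by mirror descent, and \citet{zeng2023} adapt VRB to sampling several clients independently. We are not aware of an earlier simplification of the original theorem's proof.

In this paper we leave VRB unchanged and replace its analysis. We
\begin{itemize}
\setlength\itemsep{0.05em}
\item bound the full information regret by one telescoping sum, directly on the whole simplex (Theorem~\ref{thm:full}),
\item deduce the main theorem of \citet{borsos2018} from one second moment recursion (Theorem~\ref{thm:main}),
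\item show, as an optional extra, that no logarithmic factor is needed (Theorem~\ref{thm:nolog}).
\end{itemize}
The main technical point is to divide each squared estimation error by the true cumulative squared loss plus the regularizer. This denominator is known before each draw, whatever the adversary does. After the division, the crudest variance bound is good enough, so the loop described above never arises.

The tools are classical. Importance weighting with uniform mixing goes back to \citet{auer2002a}, and we keep the reduction from bandit feedback to full information used by \citet{borsos2018}. Inequality~\eqref{eq:root} is the usual step in the analysis of adaptive learning rates \citep{auer2002b,mcmahan2010}; a summed form of it also appears in Appendix~E of \citet{borsos2018}. The recursion in Lemma~\ref{lem:error} is a scalar version of one used for least squares by \citet{lai1982}; see \citet{delapena2004} for self-normalized martingales in general. What we add is the observation that these two steps suffice. Both are proved below.

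Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:full} treats full information, and Section~\ref{sec:bandit} completes the proof of the main theorem. Appendix~\ref{app:nolog} removes the logarithm and is not needed for the rest.

\section{Motivation and Problem Definition}\label{sec:problem}

Let $\ell_t(i)$ be the loss, or gradient norm, of point $i\in[n]$ at the solver's $t$-th iterate, and let $\Delta$ be the probability simplex. If $I\sim p$, the estimate $\ell_t(I)/(np(I))$ of the average loss has second moment $f_t(p)/n^2$, where
\[
f_t(p)=\sumin\frac{a_t(i)}{p(i)},\qquad a_t(i):=\ell_t^2(i).
\]
On the boundary of $\Delta$ we read $0/0=0$ and $a/0=\infty$ for $a>0$. Viewing the solver as an adversary gives the game in Figure~\ref{fig:protocol}, in which the player is judged by
\[
\regret_T=\frac1{n^2}\left(\sumtt f_t(p_t)-\min_{p\in\Delta}\sumtt f_t(p)\right).
\]

\begin{figure}[h]
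\begin{framed}
\noindent In each round $t=1,\dots,T$:
\begin{enumerate}
\setlength\itemsep{0em}
\item The player announces a distribution $p_t\in\Delta$.
\item The adversary, who sees everything so far and may randomize, fixes $\ell_t\in\mathbb{R}^n$.
\item An index $I_t\sim p_t$ is drawn. The player pays $f_t(p_t)/n^2$ and sees only $\ell_t(I_t)$.
\end{enumerate}
\end{framed}
\caption{The variance reduction game with bandit feedback.}
\label{fig:protocol}
\end{figure}

As in \citet{borsos2018}, the only assumption on the losses is that $a_t(i)\le L$ for a known $L>0$. We write
\[
A_t(i)=\sum_{\tau=1}^t a_\tau(i),\qquad S_t=\sumin\sqrt{A_t(i)},
\]
so that $A_0(i)=S_0=0$. By Cauchy--Schwarz, $S_T^2\le\sum_i A_T(i)/p(i)$ for every $p\in\Delta$. Equality holds for $p(i)\propto\sqrt{A_T(i)}$, or for any $p$ if $S_T=0$. Thus
\begin{equation}\label{eq:opt}
\min_{p\in\Delta}\sumtt f_t(p)=S_T^2,\qquad\text{where}\quad S_T\le n\sqrt{LT}.
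\end{equation}

\subsection{What Does the Player Need to Estimate?}

If the losses are fixed in advance, then so is the best distribution, and unbiased estimates of its cost are all that the analysis needs. Against a non-oblivious adversary, the best distribution depends on the player's draws, so the size of the estimation errors matters.

Equation~\eqref{eq:opt} suggests how to measure them. The benchmark depends only on the square roots $\sqrt{A_T(i)}$, and an error $M$ in a large number $A$ moves its square root by about $M/(2\sqrt A)$. We should therefore control $M^2/A$ rather than $M$. Lemma~\ref{lem:error} does this, with a regularizer added to the denominator.

\section{Full Information Setting}\label{sec:full}

Suppose first that the player sees all of $a_t$ after round $t$. For $\gamma>0$, consider the rule
\begin{equation}\label{eq:rule}
p_t(i)=\frac{\sqrt{A_{t-1}(i)+\gamma}}{\sum_{j=1}^n\sqrt{A_{t-1}(j)+\gamma}}.
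\end{equation}
This is the FTRL rule of \citet{borsos2018}, but we use only the formula.

\begin{theorem}\label{thm:full}
For any sequence $a_1,\dots,a_T\in[0,\gamma]^n$, the rule \eqref{eq:rule} satisfies
\[
\sumtt f_t(p_t)\le\left(S_T+n\sqrt\gamma\right)^2-n^2\gamma .
\]
\end{theorem}

The idea is to charge the cost of each round to the growth of $(S_t+n\sqrt\gamma)^2$.

\begin{proof}
The denominator in \eqref{eq:rule} is at most $S_{t-1}+n\sqrt\gamma$. Next, write $a_t(i)=A_t(i)-A_{t-1}(i)$ as a difference of squares. Both $A_t(i)$ and $A_{t-1}(i)$ are at most $A_{t-1}(i)+\gamma$, so
\begin{equation}\label{eq:root}
\frac{a_t(i)}{\sqrt{A_{t-1}(i)+\gamma}}\le2\left(\sqrt{A_t(i)}-\sqrt{A_{t-1}(i)}\right).
\end{equation}
Summing over $i$ and using $2x(y-x)\le y^2-x^2$ gives
\[
f_t(p_t)\le2\left(S_{t-1}+n\sqrt\gamma\right)(S_t-S_{t-1})
\le\left(S_t+n\sqrt\gamma\right)^2-\left(S_{t-1}+n\sqrt\gamma\right)^2 .
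\]
The sum over $t$ telescopes.
\end{proof}

With $\gamma=L$, Theorem~\ref{thm:full} and \eqref{eq:opt} give $\regret_T\le2\sqrt L\,S_T/n\le2L\sqrt T$. The corresponding bound in Theorem~3 of \citet{borsos2018} is $27L\sqrt T+44L$.

\section{The Bandit Setting}\label{sec:bandit}

VRB, shown in Algorithm~\ref{alg:vrb}, applies the rule \eqref{eq:rule} to importance weighted estimates $\ta_t$. It plays a mixture $\tp_t$ of the resulting distribution $p_t$ and the uniform distribution.

\begin{algorithm}[h]
\caption{Variance Reducer Bandit \citep{borsos2018}}
\label{alg:vrb}
\begin{algorithmic}
\State \textbf{Input:} $n$, $L$, and a mixing weight $\theta\in(0,1]$
\State Set $\gamma=nL/\theta$ and $\tA_0=0\in\mathbb{R}^n$.
\For{$t=1,\dots,T$}
\State Let $p_t(i)\propto\sqrt{\tA_{t-1}(i)+\gamma}$ and $\tp_t(i)=(1-\theta)p_t(i)+\theta/n$.
\State Sample $I_t\sim\tp_t$ and observe $a_t(I_t)$.
\State Let $\ta_t(i)=\mathbf{1}\{I_t=i\}\,a_t(i)/\tp_t(i)$ and $\tA_t=\tA_{t-1}+\ta_t$.
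\EndFor
\end{algorithmic}
\end{algorithm}

Let $\F_t$ be the history just before $I_t$ is drawn, \emph{including} $\ell_t$, and write $\E_t=\E[\,\cdot\mid\F_t]$. From the definition of $\ta_t$ and the bound $\tp_t(i)\ge\theta/n$,
\begin{equation}\label{eq:estimates}
\E_t[\ta_t(i)]=a_t(i),\qquad
\E_t[\ta_t(i)^2]=\frac{a_t(i)^2}{\tp_t(i)},\qquad
0\le\ta_t(i)\le\frac{a_t(i)}{\tp_t(i)}\le\gamma .
\end{equation}
Define $\tf_t$ and $\tS_t$ like $f_t$ and $S_t$, with $\ta$ in place of $a$. All random variables below are bounded.

We can now state the main theorem of \citet{borsos2018}, with the logarithmic factor made explicit.

\begin{theorem}\label{thm:main}
Let $T\ge n$ and $\theta=(n/T)^{1/3}$. Against any adversary, oblivious or not, Algorithm~\ref{alg:vrb} satisfies
\[
\frac1{n^2}\,\E\left[\sumtt f_t(\tp_t)-\min_{p\in\Delta}\sumtt f_t(p)\right]
\le\left(10+3\sqrt{\log(1+T/n)}\right)Ln^{1/3}T^{2/3}.
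\]
\end{theorem}

Theorem~\ref{thm:full} bounds the estimated cost in terms of $\tS_T$, while the benchmark is $S_T^2$. To compare the two, put
\[
M_t(i)=\tA_t(i)-A_t(i),\qquad B_t(i)=A_t(i)+\gamma .
\]

\begin{lemma}\label{lem:error}
For every $i\in[n]$,
\[
\E\left[\frac{M_T(i)^2}{B_T(i)}\right]\le\gamma\log\left(1+\frac{LT}{\gamma}\right).
\]
\end{lemma}

\begin{proof}
We drop the index $i$. Both $M_{t-1}$ and $B_t$ are $\F_t$-measurable, and $B_t\ge B_{t-1}$. By \eqref{eq:estimates}, the increment $M_t-M_{t-1}=\ta_t-a_t$ has conditional mean zero and conditional variance at most $a_t^2/\tp_t$. Hence
\begin{equation}\label{eq:recursion}
\E_t\left[\frac{M_t^2}{B_t}\right]-\frac{M_{t-1}^2}{B_{t-1}}
\ \le\ \frac{a_t^2}{\tp_tB_t}
\ \le\ \gamma\,\frac{B_t-B_{t-1}}{B_t}
\ \le\ \gamma\log\frac{B_t}{B_{t-1}},
\end{equation}
where the last two steps use $a_t/\tp_t\le\gamma$ and $1-1/x\le\log x$. Take expectations and sum over $t$, using $M_0=0$, $B_0=\gamma$ and $B_T\le\gamma+LT$.
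\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\|X\|=(\E X^2)^{1/2}$ and $\lambda=\sqrt{\log(1+\theta^{-2})}$. The choice of $\theta$ gives $\gamma=\theta^2LT$. So Lemma~\ref{lem:error} and $\log(1+x)\le x$ yield
\begin{equation}\label{eq:lambda}
\left\|\frac{M_T(i)}{\sqrt{B_T(i)}}\right\|\le\lambda\sqrt\gamma\quad\text{for all }i,
\qquad\text{and}\qquad\theta\lambda\le1 .
\end{equation}
Since $p_t$ is $\F_t$-measurable, $\E_t[\tf_t(p_t)]=f_t(p_t)$. Together with \eqref{eq:opt}, this gives
\[
n^2\,\E[\regret_T]=
\underbrace{\E\left[\sumtt\bigl(f_t(\tp_t)-f_t(p_t)\bigr)\right]}_{\mathrm{(A)}}
+\underbrace{\E\left[\sumtt\tf_t(p_t)\right]-\|S_T\|^2}_{\mathrm{(B)}} .
\]

\noindent\textbf{Bounding (A).} The function $f_t$ is convex and non-negative, and is at most $n^2L$ at the uniform distribution. So $f_t(\tp_t)\le f_t(p_t)+\theta n^2L$, and $\mathrm{(A)}\le n^2\theta LT$.

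\medskip
\noindent\textbf{Bounding (B).} By \eqref{eq:estimates}, Theorem~\ref{thm:full} applies to every realization of $\ta_1,\dots,\ta_T$. Therefore
\[
\mathrm{(B)}\le\bigl\|\tS_T+n\sqrt\gamma\bigr\|^2-\|S_T\|^2 .
\]
The square root lies below its tangent at $B_T(i)$, and $\sqrt{B_T(i)}\le\sqrt{A_T(i)}+\sqrt\gamma$, so
\[
\sqrt{\tA_T(i)}\le\sqrt{B_T(i)+M_T(i)}\le\sqrt{A_T(i)}+\sqrt\gamma+\frac{|M_T(i)|}{2\sqrt{B_T(i)}} .
\]
Sum over $i$, and apply the triangle inequality for $\|\cdot\|$ and \eqref{eq:lambda}. With $c=2+\lambda/2$, we get
\[
\bigl\|\tS_T+n\sqrt\gamma\bigr\|\le\|S_T\|+cn\sqrt\gamma .
\]
Since $\|S_T\|\le n\sqrt{LT}$ and $\sqrt\gamma=\theta\sqrt{LT}$, it follows that
\[
\mathrm{(B)}\le2cn\sqrt\gamma\,\|S_T\|+c^2n^2\gamma\le(2c+\theta c^2)\,n^2\theta LT .
\]

\noindent\textbf{Adding the two bounds.} We have $\theta c\le5/2$ by \eqref{eq:lambda}, and $\theta T=n^{1/3}T^{2/3}$. Hence
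\begin{equation}\label{eq:final}
\E[\regret_T]\le\left(1+\tfrac92c\right)\theta LT=\left(10+\tfrac94\lambda\right)Ln^{1/3}T^{2/3}.
\end{equation}
The theorem follows because $\theta^{-2}\le T/n$.
\end{proof}

About the sampling probabilities, Lemma~\ref{lem:error} uses only that $\tp_t(i)\ge\theta/n$. Points with large estimated losses are in fact sampled more often than this, and taking that into account gives a sharper result. The calculation is in Appendix~\ref{app:nolog}.

\begin{theorem}\label{thm:nolog}
Under the assumptions of Theorem~\ref{thm:main}, $\E[\regret_T]\le19\,Ln^{1/3}T^{2/3}$.
\end{theorem}

\citet[Theorem~7]{borsos2018} obtain a bound of this form, with constant $74$, for the weaker notion of pseudo-regret.

\section{Conclusion and Future Work}

The guarantee for VRB follows from tracking two quantities. The growth of $(\tS_t+n\sqrt\gamma)^2$ pays for the estimated costs, and the ratios $M_t(i)^2/B_t(i)$ control the passage from the estimated benchmark to the true one. The argument needs no restricted simplex, stability lemma or high probability event, and it treats oblivious and non-oblivious adversaries alike.

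We have proved upper bounds only. A lower bound of the corresponding order is known for the related problem of online stratified sampling \citep{carpentier2012}. It would be interesting to know whether a matrix version of Lemma~\ref{lem:error} simplifies or improves the analysis for mixtures in \citet{borsos2019}.

\appendix

\section{Proof of Theorem~\ref{thm:nolog}}\label{app:nolog}

\begin{proof}
If $\lambda\le4$, the claim follows from \eqref{eq:final}. Otherwise $\theta\le1/\lambda<1/4$. The derivation of \eqref{eq:final} used only the two properties of $\lambda$ in \eqref{eq:lambda}, and the second one now holds with $4$ in place of $\lambda$. It therefore suffices to show that $\E[M_T(i)^2/B_T(i)]\le16\gamma$ for every $i$.

Let $\tB_t(j)=\tA_t(j)+\gamma$ and $C_t=\sum_{j=1}^n\tB_t(j)^{1/2}$. Fix $i$ and drop it from the notation. Since $\theta<1/4$,
\[
\tp_t\ge\tfrac34\,p_t=\tfrac34\,\tB_{t-1}^{1/2}/C_{t-1}.
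\]
Summing the first inequality of \eqref{eq:recursion} in expectation and using $a_t\le L$, we obtain
\[
\E\left[\frac{M_T^2}{B_T}\right]
\le\frac{4L}3\,\E\left[\sumtt\frac{C_{t-1}\,a_t}{\tB_{t-1}^{1/2}B_t}\right]
\le\frac{4L}3\,\E\left[\sumtt C_{t-1}\left(\frac{\ta_t}{\tB_{t-1}^{3/2}}+\frac{a_t}{B_t^{3/2}}\right)\right].
\]
The second step uses $x^{-1/2}y^{-1}\le x^{-3/2}+y^{-3/2}$ and then replaces $a_t$ by $\ta_t$ in the first term. The replacement preserves the expectation, because $C_{t-1}$ and $\tB_{t-1}$ are $\F_t$-measurable.

Each of the sums $\sum_t a_t/B_t^{3/2}$ and $\sum_t\ta_t/\tB_t^{3/2}$ is at most $\int_\gamma^\infty x^{-3/2}\,dx=2/\sqrt\gamma$. Also $\tB_t\le2\tB_{t-1}$, since $\ta_t\le\gamma$. As $C_{t-1}\le C_T$, the sum inside the last expectation is at most
\[
C_T\,\bigl(2^{3/2}+1\bigr)\frac{2}{\sqrt\gamma}\le\frac{8\,C_T}{\sqrt\gamma}.
\]
Finally, $\E[\tB_T(j)]=\E[B_T(j)]\le LT+\gamma\le2LT$, so Jensen's inequality gives $\E[C_T]\le n\sqrt{2LT}$. Altogether,
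\[
\E\left[\frac{M_T^2}{B_T}\right]
\le\frac{32\sqrt2}{3}\,nL\sqrt{\frac{LT}{\gamma}}
=\frac{32\sqrt2}{3}\cdot\frac{nL}{\theta}
\le16\gamma. \qedhere
\]
\end{proof}

\end{document}
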